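# The Asymptotic Prediction for Heteroscedastic PCA as an Exact Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory predicts how well Principal Component Analysis (PCA) recovers a subspace from samples with unequal noise variances, in the limit of infinite dimension. Hong, Balzano and Fessler suggested, from simulations, that this prediction is also a lower bound on the mean recovery at finite size. This paper settles the question for Gaussian data. For complex data, conditionally on the subspace coefficients, the prediction is a lower bound with no error term. This holds for every dimension, sample size, rank, set of noise variances and choice of sample weights. For real data the bound holds up to an explicit error, but the exact inequality is false: for every set of noise levels it fails at order $1/d$ just above the phase transition. The proof shows more generally that the classical large-sample formulas of PCA are exact one-sided bounds for complex Gaussian samples with any covariance.

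## I. Introduction

PCA fits a $k$-dimensional subspace to samples $y_1,\dots,y_n$ of dimension $d$ by taking the $k$ leading left singular vectors of the data matrix. The samples often differ in quality. In magnetic resonance imaging and array processing they are also complex valued.

When $d$ and $n$ grow proportionally, PCA has a phase transition and its recovery has an explicit limit [4]–[6]. Hong, Balzano and Fessler [1] found a simple algebraic form of this limit for heteroscedastic noise and $k=1$. It was later extended to fixed $k$ and complex data [2], and to weighted PCA [3].

A limit gives no guarantee for a data set of a given size. The simulations in [1, Sec. III] suggested that this one is conservative, meaning that the mean recovery at finite size lies above it. The claim was left unproved.

Existing finite-size theory cannot decide it. Perturbation methods [7]–[10] leave remainders or unspecified constants. The inequalities of [11] are sharp to leading order but have error terms of unknown sign. The results of [12] describe eigenvectors at the transition, again in a limit. As we will see, the difference in question is only of order $1/d$.

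This paper proves the inequality for complex data of any rank, conditionally on the coefficients, and disproves it for real data. We know of no earlier exact inequality of this kind for the recovery, even with homoscedastic noise. The method also gives a Davis–Kahan inequality with the best constant for complex Gaussian perturbations.

The proof rests on the known equality in law between complex Wishart eigenvalues and last passage times [15], [16]. We use it to show that the errors of PCA, suitably scaled, are monotone in the number of independent observations. Their limits are then bounds. Exchanging crossing paths is a standard percolation technique [19], [20], and for $k=1$ our eigenvalue bound (4) is in essence the comparison of a queue with its stationary version [21]. For real data we pass from eigenvalues to eigenvectors by convexity, as in [11], and we rederive the resolvent bias of [22] in the form we need.

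Section II states the results and works an example. Section III checks them in two solvable cases. Section IV contains the proofs. Section V draws consequences, and Section VI discusses what remains open.

## II. Main results

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A standard Gaussian variable has mean zero and $\mathbb E|g|^2=1$, and is circularly symmetric if $\mathbb F=\mathbb C$. For $1\le k<\min(d,n)$, the samples are
$$y_i=Um_i+\eta_i\varepsilon_i\in\mathbb F^d,\qquad i=1,\dots,n,\tag{1}$$
where

- $\sqrt d\,U\in\mathbb F^{d\times k}$ has independent standard Gaussian entries,
- $m_i\in\mathbb F^k$ are fixed coefficient vectors, amplitudes included,
- $\eta_i>0$ are the noise standard deviations, with maximum $\eta_{\max}$, and
- $\varepsilon_i$ are standard Gaussian vectors, independent of each other and of $U$.

The Gaussian model of [1], given its coefficients $z_i$, is the case $k=1$, $U=\tilde u$, $m_i=\theta z_i$. Weighted PCA is included, because weighting a sample only rescales $m_i$ and $\eta_i$. Let $\hat P$ be the orthogonal projection onto the PCA subspace. When $k=1$, write $\hat P=\hat u\hat u^*$.

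Define
$$A(x)=1-\frac1d\sum_{i=1}^n\frac{\eta_i^4}{(x-\eta_i^2)^2},\qquad B(x)=I_k-\frac1d\sum_{i=1}^n\frac{m_im_i^*}{x-\eta_i^2}.$$
On $(\eta_{\max}^2,\infty)$ the function $A$ increases from $-\infty$ to $1$. Let $\alpha$ be its root there. The *prediction* is the $k\times k$ matrix
$$\mathcal R=\sum_{\beta>\alpha:\ \det B(\beta)=0}\frac{A(\beta)}{\beta}\operatorname*{Res}_{x=\beta}B(x)^{-1}.$$

**Theorem 1.** *Let $\mathbb F=\mathbb C$. For all values of the parameters in (1),*
$$\mathbb E\,[U^*\hat PU]\succeq\mathcal R.\tag{2}$$
*In particular $\mathbb E\|\hat PU\|_F^2\ge\operatorname{tr}\mathcal R$. If $k=1$ and $B$ has a root $\beta>\eta_{\max}^2$, then*
$$\mathbb E|\tilde u^*\hat u|^2\ge\max\Big(0,\frac{A(\beta)}{\beta B'(\beta)}\Big).\tag{3}$$

When all $|z_i|=1$, the right side of (3) is exactly the formula of [1]. For fixed $k$ and i.i.d. coefficients with all components above the transition, $\operatorname{tr}\mathcal R$ converges to the limit found in [2]. The bound is therefore asymptotically attained.

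Theorem 1 comes from a result about arbitrary covariances. Let $G=[g_1\cdots g_n]\in\mathbb F^{d\times n}$ be standard Gaussian, let $\Lambda=\operatorname{diag}(\beta_1,\dots,\beta_n)$ be positive, and put
$$W=G\Lambda G^*,\qquad S=\Lambda^{1/2}G^*G\Lambda^{1/2}.$$
These matrices have the same nonzero eigenvalues, and $S/d$ is the sample covariance of $d$ observations with covariance $\Lambda$. Let $\varphi$ denote the sum of the $k$ largest eigenvalues, and let $\hat P$ project onto the corresponding eigenvectors of $W$. Define
$$F_d(\beta)=\mathbb E\varphi(W),\qquad f_j=\mathbb E\|\hat Pg_j\|^2.$$
Then $\beta_jf_j$ is the mean $j$th diagonal entry of the best rank-$k$ approximation of $S$.

**Theorem 2.** *Let $\mathbb F=\mathbb C$ and $\min_{i\le k}\beta_i>\max_{j>k}\beta_j$. Then*
$$F_d\le d\sum_{i\le k}\beta_i+\sum_{i\le k<j}\frac{\beta_i\beta_j}{\beta_i-\beta_j},\tag{4}$$
$$d-f_i\le\sum_{j>k}\frac{\beta_j^2}{(\beta_i-\beta_j)^2}\quad(i\le k),\tag{5}$$
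$$f_j\le\sum_{i\le k}\frac{\beta_i^2}{(\beta_i-\beta_j)^2}\quad(j>k).\tag{6}$$
*In each inequality, the difference between the two sides decreases to zero as $d\to\infty$.*

The right sides are the large-sample formulas that go back to Lawley [13] and Anderson [14]. Theorem 2 needs no condition on the effective rank or on the size of the gap.

For real data, most of Theorem 1 survives. Let $M$ have rows $m_i^*$, and set $H=\operatorname{diag}(\eta_i)$ and $K=H^2+MM^*/d$.

**Theorem 3.** *Let $\mathbb F=\mathbb R$ and $\mathcal R\ne0$. Write the smallest root of $\det B$ above $\alpha$ as $\eta_{\max}^2+\delta$, and let $v=d\|K\|^2+\operatorname{tr}K^2$. Then*
$$\frac1k\mathbb E\|\hat PU\|_F^2\ge\frac1k\operatorname{tr}\mathcal R-11\Big(\frac{v\log(ed/k)}{d^2\delta^2}\Big)^{1/4}.$$

If $n/d$, $\|K\|$ and $1/\delta$ are bounded, the error tends to zero uniformly in the rank. The last theorem shows that some error is unavoidable.

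Take the setting of [1]: $k=1$, $n=cd$, and distinct noise levels $\sigma_1,\dots,\sigma_L>0$ in exact proportions $p_1,\dots,p_L>0$. Let the $z_i$ be i.i.d. and independent of everything else, with $\mathbb E|z_i|^2=1$, $\operatorname{Var}|z_i|^2=\kappa$ and $\mathbb E|z_i|^8<\infty$. Put
$$B_0(x)=\mathbb EB(x)=1-c\theta^2\sum_\ell\frac{p_\ell}{x-\sigma_\ell^2},\qquad D=\frac1{B_0'(x)}\frac{\mathrm d}{\mathrm dx}.$$
Let $\beta_0$ be the largest root of $B_0$, and let $\theta_c$ be the amplitude at which $\beta_0=\alpha$. Set $\iota=1$ for real data and $\iota=0$ for complex data.

**Theorem 4.** *Fix $\theta>\theta_c$. As $d\to\infty$,*
$$\mathbb E|\tilde u^*\hat u|^2=\frac{A(\beta_0)}{\beta_0B_0'(\beta_0)}+\frac\Gamma d+o\Big(\frac1d\Big),$$
$$\Gamma=\Big[\frac12D^2\Big(xB_0'+\frac{\kappa\theta^2A}{x}\Big)+\frac{\iota}{2x}D\Big(\frac{x^2A'}{A}\Big)\Big]_{x=\beta_0}.\tag{7}$$

*(a) For real data, $\Gamma\to-\infty$ as $\theta\downarrow\theta_c$. So for every $c,p,\sigma,\kappa$ there is an interval of amplitudes, at each of which the prediction exceeds the mean recovery for all large $d$.*

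*(b) For complex data with standard Gaussian $z_i$, $\Gamma$ has the sign of $c-1$.*

**Example calculation.** Take the midpoint of the experiment in [1]: $c=10$, $\theta=1$, $\sigma=(1.8,0.2)$ and $p=(1/2,1/2)$.

1. The largest root is $\beta_0\approx11.890$, with $A(\beta_0)\approx0.29840$ and $\beta_0B_0'(\beta_0)\approx1.21795$.
2. For complex data with $|z_i|=1$, the mean recovery is at least $0.245$ in every dimension $d\ge2$.
3. For complex Gaussian coefficients, $\kappa=1$ and $\Gamma\approx0.125$.
4. For real Gaussian data, as simulated in [1], $\kappa=2$ and $\Gamma\approx-22.9$. The mean recovery eventually lies below the prediction.

## III. Verification in solvable cases

We check Theorem 2 by two direct calculations with $k=1$ and $\beta=(1,t)$, $0<t<1$.

First let $d=2$ and $\mathbb F=\mathbb C$. Formula (9) below gives
$$F_2=2(\beta_1+\beta_2)-\frac{\beta_1\beta_2}{\beta_1+\beta_2}.$$
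Since $f_j=\partial F_2/\partial\beta_j$, inequalities (4)–(6) become
$$2\le\frac1{1-t}+\frac1{1+t},\qquad\frac{t^2}{(1+t)^2}\le\frac{t^2}{(1-t)^2},\qquad2\le\frac1{(1-t)^2}+\frac1{(1+t)^2}.$$
All three hold.

Next let $d\ge3$. Let $\xi$ be the coordinate of $g_2$ along $g_1$, and let $g_2^\perp$ be its orthogonal part. As $t\downarrow0$,
$$\varphi(W)=\|g_1\|^2+t|\xi|^2+t^2\frac{|\xi|^2\|g_2^\perp\|^2}{\|g_1\|^2}+o(t^2).$$
The right side of (4) is $d+t+t^2+O(t^3)$. The random coefficient of $t^2$ has mean $1$ over $\mathbb C$ and $(d-1)/(d-2)$ over $\mathbb R$. The remainder after the linear term is nonnegative, so Fatou's lemma shows that (4) fails over $\mathbb R$ for small $t$.

## IV. Proof of main results

Parts A–E prove Theorems 1 and 2. Part F proves Theorem 3, and Parts G–I prove Theorem 4.

### A. Reduce to a covariance problem

This part holds over both fields. Let $G_0=\sqrt d\,U$ and $N=M/\sqrt d$. The data matrix is $Y=G_0N^*+\mathcal EH$, where $\mathcal E$ has columns $\varepsilon_i$. Its rows are i.i.d. centered Gaussian vectors, and $\mathbb EY^*Y=dK$.

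Write $K=V\Lambda V^*$ with $\beta_1\ge\dots\ge\beta_n$. Then $G=YV\Lambda^{-1/2}$ is standard Gaussian and $YY^*=W$, so the two definitions of $\hat P$ agree.

Let $C=\Lambda^{-1/2}V^*N$, with rows $b_j^*$. Since $\mathbb EG^*G_0=dC$, Gaussian regression gives $G_0=GC+G'$. Here $G'$ is independent of $G$, has i.i.d. centered rows, and satisfies $\mathbb EG'^*G'=d(I-C^*C)$.

Changing the sign of one $g_j$ leaves $\hat P$ unchanged. Hence $\mathbb EG^*\hat PG=\operatorname{diag}(f_j)$, and
$$d\,\mathbb E[U^*\hat PU]=\sum_jf_jb_jb_j^*+k\Big(I-\sum_jb_jb_j^*\Big),\qquad\sum_jb_jb_j^*\preceq I.\tag{8}$$

The function $F_d$ is symmetric and convex in $\beta$. Almost surely the $k$th and $(k+1)$th eigenvalues of $W$ differ, and then $\partial\varphi(W)/\partial\beta_j=\|\hat Pg_j\|^2\le\|g_j\|^2$. By dominated convergence, $F_d$ is continuously differentiable and $\partial_jF_d=f_j$.

### B. Represent $F_d$ by lattice paths

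In Parts B–E, $\mathbb F=\mathbb C$. Consider a nonnegative $d\times n$ array $\omega$. A *family* consists of $k$ disjoint paths. Path $p$ runs from cell $(1,p)$ to cell $(d,n-k+p)$ by steps that increase one coordinate by one.

Encode a family by integers $x_p(r)$, $0\le r\le d$, so that path $p$ occupies columns $x_p(r-1),\dots,x_p(r)$ of row $r$. The constraints are
$$x_p(0)=p,\quad x_p(d)=n-k+p,\quad x_p(r-1)\le x_p(r),\quad x_p(r)<x_{p+1}(r-1).$$
Let $\omega(x)$ be the total weight of the occupied cells, and let $T_d(\omega)=\max_x\omega(x)$. We use two published results.

- By Greene's theorem [17], in the path form of [18], $T_d(\omega)$ is the sum of the first $k$ parts of the Robinson–Schensted–Knuth shape of $\omega$.
- If $\omega_{rj}=\beta_je_{rj}$, with $e_{rj}$ independent exponentials of mean one, this shape has the law of the ordered eigenvalues of $S$ [16, Thm. 3.1 and Lemma 4.1].

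So, for any ordering of the $\beta_j$,
$$F_d(\beta)=\mathbb E\,T_d(\omega).\tag{9}$$

### C. Exchange two families of paths

**Lemma 1.** *The increment $F_{d+1}-F_d$ is at least the sum of any $k$ of the $\beta_j$. Moreover $0\le\partial_j(F_{d+1}-F_d)\le1$ for every $j$.*

*Proof.* Work with $d+1$ rows. Call a family *short* if $x_p(d)=n-k+p$ for all $p$. Short families are exactly the $d$-row families with each path extended by one step into the last row. Thus
$$J(\omega):=\max_x\omega(x)-\max_{y\text{ short}}\omega(y)=T_{d+1}-T_d-\sum_{j>n-k}\omega_{d+1,j}\ge0.$$

The entrywise minimum $x\wedge y$ and maximum $x\vee y$ of two families satisfy the constraints. If $y$ is short, so is $x\vee y$. Writing row weights as differences of partial sums shows that $\omega(x)$ is a sum of functions of the single variables $x_p(r)$. Hence
$$\omega(x\wedge y)+\omega(x\vee y)=\omega(x)+\omega(y).$$

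Let $\omega'=\omega+h$, where $h\ge0$ is supported on the first column. Cell $(r,1)$ is occupied exactly when $x_1(r-1)=1$, so $h(x\wedge y)\ge h(y)$. Choose $x$ optimal for $\omega$, and choose $y$ optimal among short families for $\omega'$. Then
$$\omega'(x\wedge y)+\omega(x\vee y)\ge\omega(x)+\omega'(y),$$
which gives $J(\omega')\ge J(\omega)$.

Now let $h\ge0$ be supported on the last column. Cell $(r,n)$ is occupied exactly when $x_k(r)=n$, so $h(x\vee y)\ge h(x)$. Choose $x$ optimal for $\omega'$, and choose $y$ optimal among short families for $\omega$. Then
$$\omega(x\wedge y)+\omega'(x\vee y)\ge\omega'(x)+\omega(y),$$
which gives $J(\omega)\ge J(\omega')$.

By (9), $F_{d+1}-F_d=\mathbb EJ+\sum_{j>n-k}\beta_j$. We have shown that $\mathbb EJ$ is nonnegative, nondecreasing in $\beta_1$ and nonincreasing in $\beta_n$. Because $F_{d+1}-F_d$ is symmetric, any coordinate may be placed first or last. ∎

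### D. Let the number of rows grow

Put $\Phi_d=F_d-d\sum_{i\le k}\beta_i$. By Lemma 1, as $d$ grows, $\Phi_d$ increases, $\partial_i\Phi_d$ decreases for $i\le k$, and $\partial_j\Phi_d$ increases for $j>k$. It remains to find the limits.

Fix $\beta$ in the open convex set $\min_{i\le k}\beta_i>\max_{j>k}\beta_j$. Second-order perturbation theory gives, for Hermitian $\Xi$,
$$\varphi(\Lambda+\Xi)=\sum_{i\le k}(\beta_i+\Xi_{ii})+\sum_{i\le k<j}\frac{|\Xi_{ij}|^2}{\beta_i-\beta_j}+O(\|\Xi\|^3).$$
The constant depends on $\beta$. The estimate holds for all $\Xi$, because $\varphi$ is smooth near $\Lambda$ and globally Lipschitz.

Take $\Xi=S/d-\Lambda$. It has mean zero, $\mathbb E|\Xi_{ij}|^2=\beta_i\beta_j/d$ and $\mathbb E\|\Xi\|^3=O(d^{-3/2})$. Therefore
$$\Phi_d\longrightarrow\sum_{i\le k<j}\frac{\beta_i\beta_j}{\beta_i-\beta_j}.$$
The $\Phi_d$ are convex and the limit is smooth, so the gradients converge too. Differentiating the limit and using the monotonicity in $d$ proves Theorem 2. ∎

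### E. Express the bound through $A$ and $B$

Return to the eigenvalues of $K$, and order the samples so that $\eta_1\ge\dots\ge\eta_n$. Since $K-H^2$ has rank at most $k$, Weyl's inequality gives $\beta_{k+j}\le\eta_j^2$. So $\beta_i>\eta_{\max}^2$ forces $i\le k$. The function $t\mapsto t^2/(\beta_i-t)^2$ increases on $[0,\beta_i)$, and (5) yields
$$f_i\ge dA(\beta_i)\qquad\text{whenever }\beta_i>\eta_{\max}^2.\tag{10}$$
If $\beta_k=\beta_{k+1}$, raise the first $k$ coordinates slightly and use the continuity of $f_i$.

Next, $B(x)=I-N^*(x-H^2)^{-1}N$. The determinant and Woodbury identities give
$$\det B(x)=\frac{\det(x-K)}{\det(x-H^2)},\qquad B(x)^{-1}=I+\sum_j\frac{\beta_jb_jb_j^*}{x-\beta_j}.\tag{11}$$
Hence $\mathcal R=\sum_{j:\beta_j>\alpha}A(\beta_j)b_jb_j^*$. Apply (10) to these terms of (8). All remaining terms are positive semidefinite, and Theorem 1 follows. ∎

### F. Interpolate between real and complex data

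Superscripts now indicate the field. With $\varrho=\sqrt{v\log(ed/k)}$, we first show that
$$|F_d^{\mathbb R}-F_d^{\mathbb C}|\le7k\varrho.\tag{12}$$

For $\tau>0$ define the smooth function
$$\varphi_\tau(W)=\min_{x\in\mathbb R}\big\{kx+\tau\operatorname{tr}\log(I+e^{(W-x)/\tau})\big\}.$$
Let $W$ have eigenpairs $(\lambda_a,u_a)$. At the minimizer, the numbers $\pi_a=(1+e^{(x-\lambda_a)/\tau})^{-1}$ sum to $k$. The minimum equals $\sum_a\pi_a\lambda_a$ plus $\tau$ times the sum of their binary entropies. Together with $\varphi(W)=\min_x\{kx+\operatorname{tr}(W-x)_+\}$, this gives
$$\varphi\le\varphi_\tau\le\varphi+\tau k\log(ed/k).$$

In the eigenbasis of $W$, the Hessian of $\varphi_\tau$ in direction $Z$, extended complex bilinearly, is
$$\sum_{a,b}\mu_{ab}Z_{ab}Z_{ba}-\frac{(\sum_a\mu_{aa}Z_{aa})^2}{\sum_a\mu_{aa}}.$$
Here $\mu_{ab}=(\pi_a-\pi_b)/(\lambda_a-\lambda_b)$, read as $\pi_a(1-\pi_a)/\tau$ at equal eigenvalues. Both $\mu_{ab}$ and $\mu_{aa}\mu_{bb}/\sum_l\mu_{ll}$ lie in $[0,(\pi_a+\pi_b)/\tau]$.

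Let $X,X'$ be independent real standard Gaussian matrices, and set $G_t=\sqrt{1-t}\,X+\mathrm i\sqrt t\,X'$ for $0\le t\le1/2$. With Wirtinger derivatives, Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi_\tau(G_t\Lambda G_t^*)=-2\operatorname{Re}\mathbb E\sum_{r,j}\frac{\partial^2\varphi_\tau}{\partial G_{rj}^2}.$$
The first derivative of $W$ in $G_{rj}$ is $Z=\beta_je_rg_j^*$, and the second is zero. For these directions,
$$\sum_{r,j}Z_{ab}Z_{ba}=\sum_{r,j}Z_{aa}Z_{bb}=\overline{u_a^Tu_b}\cdot(\Lambda G_t^*u_a)^T(\Lambda G_t^*u_b).$$

As matrices in $(a,b)$, both factors are symmetric. The first is unitary, and the second has norm at most $\|G_t\Lambda\|^2$. Cauchy–Schwarz along each row therefore bounds the sum of second derivatives by $2k\|G_t\Lambda\|^2/\tau$.

The Chevet–Gordon bound [25] states that $\mathbb E\|X\Lambda\|\le\sqrt d\,\|\Lambda\|+\|\Lambda\|_F$. The Poincaré inequality gives $\operatorname{Var}\|X\Lambda\|\le\|\Lambda\|^2$. Thus $\mathbb E\|G_t\Lambda\|^2\le2\mathbb E\|X\Lambda\|^2\le5v$. Integrating in $t$,
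$$|F_d^{\mathbb R}-F_d^{\mathbb C}|\le\tau k\log(ed/k)+10kv/\tau.$$
Optimizing $\tau$ proves (12).

Now let $\gamma_j=\|b_j\|^2$ if $\beta_j>\alpha$, and $\gamma_j=0$ otherwise. By (8), $\gamma_j\le1$ and $\sum_j\gamma_j\le k$. For $0<h<\delta$ put $\beta'=\beta-h\gamma$. The first $k$ coordinates are still the largest, the others are unchanged, and $v$ does not increase. So (10) and (12) also apply at $\beta'$. By convexity of both $F_d^{\mathbb R}$ and $F_d^{\mathbb C}$,
$$\sum_j\gamma_jf_j^{\mathbb R}(\beta)\ge\frac{F_d^{\mathbb R}(\beta)-F_d^{\mathbb R}(\beta')}h\ge\sum_j\gamma_jf_j^{\mathbb C}(\beta')-\frac{14k\varrho}h.$$

If $\beta_j>\alpha$, then $1-A(\beta_j')\le(1-A(\beta_j))/(1-h/\delta)^2$. This implies $\max(0,A(\beta_j'))\ge A(\beta_j)-2h/\delta$. Using (8), (10) and $f_j\ge0$,
$$\frac1k\mathbb E\|\hat PU\|_F^2\ge\frac1k\operatorname{tr}\mathcal R-\frac{2h}\delta-\frac{14\varrho}{dh}.$$
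Take $h^2=7\delta\varrho/d$. The error is then at most $11\sqrt{\varrho/(d\delta)}$. If this $h$ is at least $\delta$, the claimed bound is negative and holds trivially. Theorem 3 follows. ∎

### G. Expand the overlaps to first order

Assume the setting of Theorem 4. Let $t_\ell=n^{-1}\sum_{i:\eta_i=\sigma_\ell}|z_i|^2$. By a fourth moment bound, $\max_\ell|t_\ell-p_\ell|\le d^{-1/5}$ except with probability $O(d^{-6/5})$. The conditional mean recovery lies in $[0,1]$, so the exceptional coefficients contribute $o(1/d)$. Condition on the others. All estimates below are uniform in them, and $\beta_1\to\beta_0$.

Define
$$\bar f_1=d-\sum_{j\ge2}\frac{\beta_j^2}{(\beta_1-\beta_j)^2},\qquad\bar f_j=\frac{\beta_1^2}{(\beta_1-\beta_j)^2}\quad(j\ge2).$$

**Lemma 2.** *We have $f_1=\bar f_1+\frac\iota2(x^2A'/A)'(\beta_0)+o(1)$, and $f_j=\bar f_j+o(1)$ uniformly in $j\ge2$.*

*Proof.* Put
$$\zeta_d(x)=x\Big(1+\frac1d\sum_{j\ge2}\frac{\beta_j}{x-\beta_j}\Big),\qquad\zeta(x)=x\Big(1+c\sum_\ell\frac{p_\ell\sigma_\ell^2}{x-\sigma_\ell^2}\Big).$$
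Then $\zeta'=A$ and $d\zeta_d'(\beta_1)=\bar f_1$.

We use two standard almost sure limits for the noise matrix $\mathcal EH^2\mathcal E^*/d$ [23, Chs. 4 and 6]. Its norm tends to $\zeta(\alpha)$. For $x>\alpha$, the normalized trace of $(\zeta(x)-\mathcal EH^2\mathcal E^*/d)^{-1}$ tends to $1/x$.

Let $W'=d^{-1}\sum_{j\ge2}\beta_jg_jg_j^*$. By interlacing, $W'$ is dominated by a copy of the noise matrix and differs from it by rank at most $L$. Set $\rho=\zeta(\beta_0)$ and $\epsilon=(\rho-\zeta(\alpha))/4>0$. Let $\chi$ be a smooth cutoff equal to one below $\rho-3\epsilon$ and zero above $\rho-2\epsilon$. For $w$ in a small complex disc about $\rho$, define
$$Q=\chi(\|W'\|)(w-W')^{-1},\qquad s=\frac1d\operatorname{tr}Q,\qquad a_j=\frac1dg_j^*Qg_j.$$
By Gaussian concentration, $\|W'\|<\rho-3\epsilon$ except with exponentially small probability. So the cutoff changes the identities below only by exponentially small terms. Bars on $s$ and $a_j$ denote expectations. By Vitali's theorem, $x(w):=1/\bar s(w)$ converges uniformly to the local inverse of $\zeta$. We shrink the disc as needed to use Cauchy's estimates.

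*Step 1: the mean resolvent.* The Poincaré inequality gives $\operatorname{Var}s=O(d^{-2})$ and $\operatorname{Var}a_j=O(d^{-1})$. For $j\ge2$, integration by parts in $g_j$ gives
$$\bar a_j=\bar s+\beta_j\mathbb E[sa_j]-\frac{\iota\beta_j}d\bar a_j'=\bar s+\beta_j\bar s\bar a_j-\frac{\iota\beta_j}d\bar a_j'+O(d^{-3/2}).$$
Thus $\bar a_j=(x-\beta_j)^{-1}+O(1/d)$. Differentiating this and substituting back,
$$\bar a_j=\frac1{x-\beta_j}+\frac{\iota\beta_jxx'}{d(x-\beta_j)^3}+O(d^{-3/2}).$$
Insert this into the resolvent identity $w\bar s-1=d^{-1}\sum_{j\ge2}\beta_j\bar a_j$. Since $x'\to1/A(x)$ and $d^{-1}\sum_{j\ge2}\beta_j^2/(x-\beta_j)^3\to A'(x)/2$, the inverse function satisfies
$$w(x)=\zeta_d(x)+\frac{\iota}{2d}\frac{x^2A'(x)}{A(x)}+o(1/d)\tag{13}$$
uniformly near $\beta_0$. By analyticity, (13) may be differentiated.

*Step 2: restore $g_1$.* Take a small circle about $\rho$ on which $1-\beta_1\bar s$ is bounded away from zero and inside which it has one zero. Gaussian concentration on a finite net shows that $a_1-\bar s$ is uniformly small on the circle, except with exponentially small probability. By Rouché's theorem, the circle then encloses exactly one eigenvalue of $W/d$. By interlacing, it is the largest.

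Write $\oint$ for the contour integral divided by $2\pi\mathrm i$. The Sherman–Morrison formula gives
$$\|\hat Pg_j\|^2=\oint\frac{\beta_1(g_j^*Qg_1)(g_1^*Qg_j)}{d(1-\beta_1a_1)}\,\mathrm dw.\tag{14}$$

For $j=1$, the integrand is $d/[\beta_1(1-\beta_1a_1)]$ plus an analytic function. Because $g_1$ is independent of $Q$, the variable $a_1-\bar s$ has mean zero. Its square has mean $-(1+\iota)\bar s'/d+O(d^{-2})$, and its third absolute moment is $O(d^{-3/2})$. Expand in this variable. The leading second-order term is a multiple of $\bar s'/(1-\beta_1\bar s)^3$, which is a derivative and integrates to zero. Hence
$$\frac{f_1}d=\oint\frac{\mathrm dw}{\beta_1(1-\beta_1\bar s)}+O(d^{-3/2})=w'(\beta_1)+O(d^{-3/2}).$$
Now (13) gives the first claim.

For $j\ge2$, the variable $(g_j^*Qg_1)(g_1^*Qg_j)/d$ is bounded in $L^2$. Its mean is $-\bar a_j'+o(1)=x'/(x-\beta_j)^2+o(1)$. Replacing $a_1$ by $\bar s$ in (14) costs $o(1)$, so
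$$f_j=\oint\frac{\beta_1x\,\mathrm dx}{(x-\beta_1)(x-\beta_j)^2}+o(1)=\bar f_j+o(1).\qquad∎$$

### H. Sum the residues

Now let $\gamma_j=|b_j|^2$ for all $j$. By (11),
$$\frac1{xB(x)}=\frac{1-\sum_j\gamma_j}x+\sum_j\frac{\gamma_j}{x-\beta_j},\qquad d-\sum_j\frac{\beta_j^2}{(x-\beta_j)^2}=dA+\Big(\frac{x^2B'}B\Big)'.$$
In particular $\gamma_1=1/(\beta_1B'(\beta_1))$. Multiply the two identities, take the residue at $\beta_1$, and integrate the last term by parts. Since $B'/B^2$ has residue zero, this gives
$$1+\sum_j\gamma_j(\bar f_j-1)=d\operatorname*{Res}_{\beta_1}\frac A{xB}+\operatorname*{Res}_{\beta_1}\frac{xB'^2}{B^3}.$$

For analytic $\psi$, taking $B_0$ as the variable shows that
$$\operatorname*{Res}_{\beta_0}\frac{\psi B_0'}{B_0^3}=\frac12D^2\psi(\beta_0).\tag{15}$$
Combining these facts with (8) and Lemma 2, on a fixed small circle about $\beta_0$,
$$\mathbb E\big[|\tilde u^*\hat u|^2\,\big|\,z\big]=\oint\frac{A\,\mathrm dx}{xB}+\frac1d\Big[\frac12D^2(xB_0')+\frac\iota{2x}D\Big(\frac{x^2A'}A\Big)\Big]_{\beta_0}+o(1/d).$$

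It remains to average over $z$. The variable $B_0-B$ has mean zero, its square has mean $\kappa\theta^2B_0'/d$, and its fourth absolute moment is $O(d^{-2})$. By Hölder's inequality, omitting the exceptional coefficients changes its first two moments by $o(1/d)$. Expanding $1/B$ and using (15), the integral averages to
$$\frac{A(\beta_0)}{\beta_0B_0'(\beta_0)}+\frac{\kappa\theta^2}{2d}D^2(A/x)(\beta_0)+o(1/d).$$
This proves (7).

### I. Determine the sign

As $\theta\downarrow\theta_c$, we have $A(\beta_0)\downarrow0$, while $A'(\beta_0)$ and $B_0'(\beta_0)$ have positive limits. For real data,
$$\Gamma=-\frac{\beta_0A'(\beta_0)^2}{2B_0'(\beta_0)A(\beta_0)^2}+O\Big(\frac1{A(\beta_0)}\Big),$$
which proves (a).

For (b), $\iota=0$ and $\kappa=1$. Expanding $\sigma_\ell^4=(x-(x-\sigma_\ell^2))^2$ in $A$ gives
$$xB_0'+\theta^2A/x=\theta^2(1-c)/x+2(1-B_0).$$
Since $D^2B_0=0$, we obtain $\Gamma=\frac12\theta^2(c-1)\,D\big(1/(x^2B_0')\big)(\beta_0)$. The function $x^2B_0'$ is positive and has negative derivative to the right of the noise variances. So the last factor is positive, and Theorem 4 follows. ∎

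## V. Qualitative analysis

Throughout this section the data are complex.

### A. Dependence on the weights

Let $k=1$ and $|z_i|=1$, and suppose that $\sum_i\theta^4/\eta_i^4>d$. Give $y_iy_i^*$ the weight $\theta^2/[\eta_i^2(\eta_i^2+\theta^2)]$, which is asymptotically optimal [3]. The limiting recovery found in [3] is the root $r_*\in(0,1)$ of
$$\frac1d\sum_i\frac{\theta^4(1-r)}{\eta_i^2(\eta_i^2+\theta^2r)}=1.$$

**Corollary 1.** *With these weights, $\mathbb E|\tilde u^*\hat u|^2\ge r_*$ at every size.*

*Proof.* Let $\nu_i=1+\eta_i^2/\theta^2$ and $\epsilon=1-r_*$. The weighted samples have noise variance $1/\nu_i$ and $|m_i|^2=1/[\nu_i(\nu_i-1)]$. The equation for $r_*$ says that $\beta=1/\epsilon$ is a root of the weighted $B$. Substituting this equation for the leading $1$ in $A$ gives
$$A(\beta)=\frac{1-\epsilon}d\sum_i\frac{\nu_i\epsilon}{(\nu_i-1)(\nu_i-\epsilon)^2}=r_*\,\beta B'(\beta).$$
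Apply (3). ∎

In the example of Section II, weighting raises the guarantee from $0.245$ to $0.991$.

### B. Dependence on the signal model

With homoscedastic noise, the guarantee also holds in the usual spiked covariance model, where the direction is fixed and the coefficients are random. The bound is Paul's limit [5].

**Corollary 2.** *Let $y_1,\dots,y_n$ be i.i.d. centered complex Gaussian vectors with covariance $I+\theta^2uu^*$, where $\|u\|=1$ and $c=n/d\ge1$. Then*
$$\mathbb E|u^*\hat u|^2\ge\frac{c-\theta^{-4}}{c+\theta^{-2}}.$$

*Proof.* Let $YY^*$ have eigenpairs $(\lambda_j,\hat u_j)$ in decreasing order. Put $q_j=|u^*\hat u_j|^2$ and $a=\theta^2/(1+\theta^2)$. With $q$ on the simplex, the joint density of $(\lambda,q)$ is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^{n-d}e^{-\lambda_j(1-aq_j)}.$$
Given $\lambda$, the variables $q_2,\dots,q_d$ are independent exponentials of rates $a(\lambda_1-\lambda_j)$, conditioned to have sum at most one. This conditioning lowers the mean of the sum, so
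$$a\,\mathbb E(1-q_1)\le\mathbb E\sum_{j\ge2}(\lambda_1-\lambda_j)^{-1}.$$

Integrating the $\lambda_1$-derivative of the density over $(\lambda_2,\infty)$ gives
$$\mathbb E\Big[\sum_{j\ge2}\frac2{\lambda_1-\lambda_j}+\frac{n-d}{\lambda_1}-1+aq_1\Big]=0.$$
With Jensen's inequality, these two relations yield $a\,\mathbb E(1-q_1)\le1-a-(n-d)/\mathbb E\lambda_1$. Finally (4), with the roles of $d$ and $n$ exchanged, gives $\mathbb E\lambda_1\le(1+\theta^2)(n+d/\theta^2)$. Substitution finishes the proof. ∎

### C. Dependence on the spectral gaps

The Davis–Kahan theorem [24] bounds the rotation of an eigenspace through the smallest gap. Under complex Gaussian noise, each gap contributes at most its leading perturbative term, however large the noise is.

**Corollary 3.** *Let $X$ be Hermitian with eigenvalues $a_1\ge\dots\ge a_n$ and $a_k>a_{k+1}$. Let $Z$ belong to the Gaussian unitary ensemble with $\mathbb E|Z_{ij}|^2=1$. For every $\sigma>0$, the leading rank-$k$ spectral projections $P$ of $X$ and $\tilde P$ of $X+\sigma Z$ satisfy*
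$$\tfrac12\mathbb E\|\tilde P-P\|_F^2\le\sum_{i\le k<j}\frac{\sigma^2}{(a_i-a_j)^2}.$$

*Proof.* Assume that $X$ is diagonal and $\sigma=1$. Take $\beta_j=1+a_j/\sqrt d$. By the central limit theorem, $\sqrt d\,(S/d-I)$ converges in law to $X+Z$. Also $S/d\to I$ in $L^1$. Hence $\beta_jf_j/d\to\mathbb E\tilde P_{jj}$. Divide (6) by $d$, pass to the limit, and use $\sum_{j>k}\tilde P_{jj}=\frac12\|\tilde P-P\|_F^2$. ∎

First-order perturbation theory and Fatou's lemma show that the ratio of the two sides tends to one as $\sigma\to0$. So the constant is optimal for every $X$.

## VI. Discussion and extensions

For complex Gaussian data, the algebraic prediction of [1] is a guarantee at every size, and it extends to every rank and every weighting. For real data it is approximately a guarantee, but just above the transition it is too optimistic. The difference comes from the one extra term in real Gaussian integration by parts, which produces the last term of (7).

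Several questions remain. Theorem 1 uses a Gaussian subspace basis and Gaussian noise, and we have not proved it for a fixed orthonormal basis. It is also conditional on the coefficients. For heteroscedastic complex data with Gaussian coefficients and $c>1$, we have shown that the prediction built from $B_0$ is conservative only for large $d$. When $k$ is proportional to $d$, the terms dropped from (8) need not be negligible, so (2) need not be tight. Finally, we do not expect the exponent in Theorem 3 to be optimal.
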